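# A Sharp Contraction Threshold for Learning to Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive State Inference Machines learn a filter one step at a time, by supervised regression on future observations. We determine when this idea, or any other, gives a polynomial-time algorithm for contractive filters. Suppose the true filter is $\rho$-Lipschitz in its predictive state, in the $\ell_p$ norm, and let $C_p$ be the norm of the centering map $Z\mapsto Z-\mathbb EZ$ on $L^p$. If $\rho\le 1/C_p$, learning to filter reduces to one-step supervised learning for every hypothesis class. If $\rho>1/C_p$ and noisy parity is hard, no polynomial-time algorithm exists, even when the filter is known up to an additive bias and polynomially many trajectories suffice to learn it. The threshold is $1/2$ in total variation and in the maximum norm, about $0.825$ in $\ell_4$, and $1$ only in $\ell_2$. Above it, the sample complexity of efficient learning over $T$ steps has exponential rate exactly $(\rho C_p)^{2T}$ for such filters.

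## 1. Introduction

Predicting a partially observed system requires a filter, a recursion that summarizes the past in a state. Fitting the recursion end to end is a non-convex problem. Langford et al. (2009) and Sun et al. (2016) proposed an alternative. If the state is a prediction of future observations, then the data contain a noisy label for every state, and each update can be fitted by supervised learning. Sun et al. call the result a Predictive State Inference Machine (PSIM).

Their guarantees leave open whether this reduction is efficient. The consistency theorem assumes infinite data and exact regression. The finite-sample and agnostic bounds compare the learned update with other updates *evaluated on the learner's own states*. If those states have lost the relevant information, every update predicts poorly and the bounds still hold.

The natural remedy is to assume that the true filter is a contraction, so that it damps errors in its state. This works in the Euclidean norm, where a least-squares step does not increase the error. However, contraction estimates for Bayes filters are usually in total variation or in Hilbert's projective metric (Atar & Zeitouni, 1997; McDonald & Yüksel, 2020). One might expect the choice of norm to be a technicality that a better algorithm would remove.

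We show that it cannot be removed. In $\ell_p$, the best factor by which an efficient learner's error can grow per step is $\rho C_p$, and $C_p>1$ unless $p=2$. Our three contributions are:

1. A version of forward training that attains the factor $\rho C_p$ for every hypothesis class, and $2\rho$ in every norm. Below the threshold it competes, on arbitrary data, with the best contractive filter run in closed loop.
2. A proof that no polynomial-time algorithm does better, for every $p\in[1,\infty]$, assuming noisy parity is hard. This is the main technical result.
3. The same threshold for time-invariant filters learned from stationary data.

## 2. Related Work

Forward training and DAgger come from imitation learning (Ross & Bagnell, 2010; Ross et al., 2011). Kumar & Isola (2026) recently trained recurrent networks on one-step transitions between predictive states, and observed that the errors accumulate. Spectral methods have finite-sample guarantees under linearity and conditioning assumptions (Hsu et al., 2009; Hefny et al., 2015). Miller & Hardt (2019) approximate contractive recurrent models by truncated ones, which leaves a non-convex problem. Dogariu et al. (2025) predict nonexpansive systems with bounds that depend on an observer condition number.

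The classical hardness results for hidden Markov models store a parity in an unobservable state for a long time (Kearns et al., 1994; Mossel & Roch, 2005). Langford et al. and Sun et al. assume observability to exclude such examples. In our instances the law of the next observation determines the law of the whole future, and one-step regression is an average. Rohatgi et al. (2025) prove computational barriers for misspecified autoregressive models; our instances are well specified. We know of no earlier computational threshold in the contraction factor.

Several tools are borrowed. The factor 2 in our one-step bound is the regression analogue of the optimal factor in density estimation (Bousquet et al., 2019). We obtain it by multiaccuracy boosting (Hébert-Johnson et al., 2018; Kim et al., 2019). The lower bound uses list decoding (Sudan, 1997), standard code concatenation, and the linearity argument by which Applebaum et al. (2009) handle key-dependent messages.

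## 3. Preliminaries

### 3.1 Filtering with Predictive States

Let $x_1,x_2,\dots$ be observations and $h_t=(x_1,\dots,x_t)$. Let $y_t=\phi(x_t,\dots,x_{t+k-1})\in[-1,1]^d$ be known features of the future. The *predictive state* is $m_t=\mathbb E[y_t\mid h_{t-1}]$. The learner receives independent trajectories and must output an efficiently computable estimate $\hat m_t(h_{t-1})$ for each $t\le T$.

The learner knows classes $\mathcal F_t$ of maps $F(m,x)\in\mathbb R^d$. The problem is *realizable* if $m_{t+1}=F_t(m_t,x_t)$ with $F_t\in\mathcal F_t$. A map $F$ is *$\rho$-Lipschitz* if
$$\|F(m,x)-F(m',x)\|\le\rho\|m-m'\|\quad\text{for all }m,m'\in\mathbb R^d\text{ and all }x.$$
In the *stationary* setting the process is stationary on $\mathbb Z$, the state $m_t$ conditions on the entire past, and $F_t=F$. The learner then receives independent windows of the process.

Our reduction applies to all classes. For explicit running times we use three types, whose known functions are efficiently computable:

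- **Bias classes:** $F=\Psi(m,x)+b$, where $\Psi$ is known, with values in $[-1,1]^d$, and $b\in\mathbb R^d$.
- **List classes:** each coordinate of $F$ comes from a given finite list of $[-1,1]$-valued functions.
- **Linear classes:** $F=W\psi(m,x)$, where $\psi$ is known, $\|\psi\|_2\le1$, and the rows of $W$ have Euclidean norm at most $B$. The experiments of Sun et al. use classes of this form.

Real numbers are handled to polynomially many bits.

### 3.2 The Centering Constant

Taking the supremum over bounded nonzero real random variables, define
$$C_p=\sup_Z\frac{\|Z-\mathbb EZ\|_{L^p}}{\|Z\|_{L^p}}\in[1,2].$$
Clearly $C_2=1$. The indicator of a rare event shows that $C_1=2$, and its $\pm1$ version shows that $C_\infty=2$. For $1<p<\infty$, Franchetti (1990) proved
$$C_p=\max_{0<\alpha<1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{\frac1p}\big(\alpha^{\frac1{p-1}}+(1-\alpha)^{\frac1{p-1}}\big)^{1-\frac1p}.$$
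This exceeds 1 for $p\ne2$. Our proofs do not use the formula.

### 3.3 Noisy Parity

For a uniform secret $\theta\in\mathbb F_2^n$, a noisy parity sample is $(a,(-1)^{a\cdot\theta}e)$. Here $a\in\mathbb F_2^n$ is uniform and $e$ is an independent sign with mean $1/2$. The *LPN assumption* (Blum et al., 1993) says that no polynomial-time algorithm distinguishes such samples from uniform pairs with non-negligible advantage.

## 4. The Contraction Threshold

**Theorem 4.1.** *Fix $p\in[1,\infty]$ and $\rho>0$. Consider realizable problems whose true filter is $\rho$-Lipschitz in $\ell_p$. Take bias classes, list classes (if $p<\infty$), or linear classes (if $p$ is an even integer).*

*(a) If $\rho\le1/C_p$, one can achieve $\max_{t\le T}\mathbb E\|\hat m_t-m_t\|_p\le\epsilon$ with probability $1-\delta$. The time is polynomial in $d$, $T$, $1/\epsilon$, $\log(1/\delta)$, $B$, and the number of listed functions or features.*

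*(b) If $\rho>1/C_p$, then under the LPN assumption no such algorithm exists.*

*In the stationary setting the same dichotomy holds for $\rho\neq1/C_p$, and the cost in (a) does not depend on $T$.*

The following subsections give stronger forms of both parts. All proofs are in the appendix.

### 4.1 One-Step Regression in Other Norms

Least squares does not attain the threshold in general (Appendix F), so we replace it. We treat two cases together.

| Norm | $r$ | $C$ | $j(a)$ |
|---|---|---|---|
| $\ell_p$, $p<\infty$ | $p$ | $C_p$ | $(\operatorname{sgn}(a_i)\lvert a_i\rvert^{p-1})_i$ |
| any norm bounded by $\ell_1$, such as $\ell_\infty$ | $1$ | $2$ | a measurable subgradient of the norm at $a$ |

For a random vector $Z$, write $\mathcal E(Z)=(\mathbb E\|Z\|^r)^{1/r}$.

Given examples $(z,y)$, a predictor $G$ *passes the audit* with tolerance $\xi$ if
$$\mathbb E\big\langle j(F(z)-G(z)),\,y-G(z)\big\rangle\le\xi\quad\text{for all }F\in\mathcal F.\tag{1}$$
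An *auditor* with edge $\xi'$ either correctly reports (1), or returns a function $\tau$ with values in $[-1,1]^d$ and $\mathbb E\langle\tau(z),y-G(z)\rangle\ge\xi'$. This is weak agnostic supervised learning. For $p=1$ it is weighted binary classification.

*Audited regression* starts from $G=0$. Whenever the auditor returns $\tau$, it replaces $G$ by $G+\xi'\tau/d$, clipped to $[-1,1]^d$.

**Theorem 4.2.** *Let $m=\mathbb E[y\mid h]$, where $z$ is a function of $h$. Audited regression stops after at most $(d/\xi')^2$ updates, and*
$$\mathcal E(G(z)-m)\le C\inf_{F\in\mathcal F}\mathcal E(F(z)-m)+4\xi^{1/r}.$$
*Polynomial-time auditors with inverse-polynomial edge, correct with high probability, exist for list classes when $p<\infty$ and for linear classes when $p$ is even.*

### 4.2 Learning Non-stationary Filters

> **Algorithm 1: Audited forward training**
>
> 1. Set $\hat m_1$ to a sample mean of $y_1$, accurate to within $\epsilon$.
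> 2. For $t=1,\dots,T-1$, roll out $G_1,\dots,G_{t-1}$ on fresh trajectories to obtain examples $((\hat m_t,x_t),y_{t+1})$. Fit $G_t$ by audited regression with $\xi=(\epsilon/4)^r$, and set $\hat m_{t+1}=G_t(\hat m_t,x_t)$.

The next bound holds whenever the sample mean is accurate and all auditor calls are correct.

**Theorem 4.3.** *Let the data distribution be arbitrary. Let $m^\circ_{t+1}=F_t(m^\circ_t,x_t)$ be any filter with $\rho$-Lipschitz $F_t\in\mathcal F_t$, and let $\Delta=\max_t\mathcal E(m_t^\circ-m_t)$. Then*
$$\mathcal E(\hat m_t-m_t)\le\big(C(1+\rho)\Delta+\epsilon\big)\sum_{i=0}^{t-1}(\rho C)^i.$$

The comparator runs on its own states. For $\rho C<1$, the approximation ratio is independent of the horizon and the dimension. In particular this holds in every norm when $\rho<1/2$.

For bias classes, the least-squares forward training of Sun et al. already attains the same rate.

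**Theorem 4.4.** *For a realizable bias class that is $\rho$-Lipschitz in $\ell_p$, $1\le p\le\infty$, least-squares forward training with fresh data at each step achieves error $\epsilon$ with high probability from*
$$\tilde O\big(d^2T^3\epsilon^{-2}\max\{1,\rho C_p\}^{2T}\big)$$
*trajectories.*

### 4.3 Learning Stationary Filters

For stationary data we keep $J$ estimates of increasing quality:
$$v^0_t=0,\qquad v^{i+1}_{t+1}=G_i(v^i_t,x_t)\quad(0\le i<J),\qquad\hat m_t=v^J_t.$$
This is a time-invariant filter. We fit $G_0,G_1,\dots$ in order, by audited regression on $((v^i_t,x_t),y_{t+1})$, using windows of length $J+k$.

**Theorem 4.5.** *Suppose $\rho C<1$ and all auditor calls are correct. Let $m^\circ_{t+1}=F(m_t^\circ,x_t)$ for a $\rho$-Lipschitz $F\in\mathcal F$, and let $\Delta=\sup_t\mathcal E(m^\circ_t-m_t)$. For every $t$,*
$$\mathcal E(\hat m_t-m_t)\le d(\rho C)^J+\frac{C(1+\rho)\Delta+\epsilon}{1-\rho C}.$$

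### 4.4 Hardness Above the Threshold

The lower bound applies to every algorithm, including backpropagation through time, and allows any efficiently computable predictor as output.

**Theorem 4.6.** *Assume LPN. Fix $p\in[1,\infty]$, $\rho>1/C_p$ and $1<g<\rho C_p$. There is a constant $c>0$ with the following property. For all large $n$ and $2\le T\le\mathrm{poly}(n)$, in each of the two settings, there are processes indexed by $\theta\in\mathbb F_2^n$, with $d=\mathrm{poly}(n)$, such that*
$$m_{t+1}=\Psi_t(m_t,x_t)+b_{t,\theta}.$$
*The map $\Psi_t$ is known, efficiently computable and $\rho$-Lipschitz in $\ell_p$. Each coordinate of $b_{t,\theta}$ takes one of two known values. For uniform $\theta$, every $\mathrm{poly}(n)$-time learner has*
$$\mathbb E\|\hat m_T-m_T\|_1\ge c\quad\text{for all large }n$$
*in each of these cases:*

*(a) the stationary setting, where $\Psi_t$ and $b_{t,\theta}$ do not depend on $t$;*

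*(b) the non-stationary setting, if the learner uses $M=o(g^{2T})$ trajectories.*

The obstacle is computational. There are only $2^n$ candidate filters, so minimizing closed-loop squared loss over all of them needs only $\mathrm{poly}(n,1/\epsilon)$ trajectories.

The rate in Theorem 4.4 is also optimal. Given $g'<\rho C_p$, choose $g>g'$ and let $T$ be a large multiple of $\log n$. Part (b) then rules out efficient learning from $\mathrm{poly}(d,T)\,g'^{2T}$ trajectories.

The construction keeps a copy of $\theta$ in the state. The known map $\Psi$ decodes $\theta$ and writes it back using a pseudorandom pattern. The mean of this pattern would reveal $\theta$, but the unknown bias subtracts that mean. Subtracting a mean can *increase* an $\ell_p$ norm, by a factor of up to $C_p$. Thus the bias both hides the secret and restores the amplitude lost to contraction.

## 5. Conclusion

For filters that are Lipschitz in $\ell_p$, an efficient reduction to one-step supervised learning exists up to the constant $1/C_p$ and, under LPN, no further. The lower bound is a worst-case statement about a specially designed $\Psi$, and particular architectures may be easier. The stationary problem at exactly $\rho=1/C_p$ remains open, as does efficient auditing of linear classes when $p$ is not even.

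---

## Appendix A. Proof of Theorem 4.2

**A pointwise inequality.** We claim that there is $\lambda\in[1,4^r]$ such that
$$\|e\|^r\le C^r\|a-e\|^r+\lambda\langle j(a),e\rangle\quad\text{for all }a,e\in\mathbb R^d.\tag{2}$$

For a general norm, $\|a\|=\langle j(a),a\rangle\le\|a-e\|+\langle j(a),e\rangle$. Together with $\|e\|\le\|a-e\|+\|a\|$, this gives (2) with $\lambda=1$.

For $\ell_p$, let $\Gamma(e)=C_p^p|1-e|^p-|e|^p$ for real $e$. If $\mathbb EZ=0$, the definition of $C_p$ applied to $1-Z$ gives $\mathbb E\Gamma(Z)\ge0$. Taking $Z$ supported on two points $e_-<0<e_+$ yields
$$\Gamma(e_-)/e_-\le\Gamma(e_+)/e_+.$$
Choose $-\lambda$ between the supremum of the left side and the infimum of the right. Then $\Gamma(e)\ge-\lambda e$ for all $e$. The cases $e=\pm1$ give $1\le\lambda\le4^p$.

Substitute $e_i/a_i$ for $e$ and multiply by $|a_i|^p$ to obtain
$$|e_i|^p\le C_p^p|a_i-e_i|^p+\lambda\operatorname{sgn}(a_i)|a_i|^{p-1}e_i.$$
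This also holds when $a_i=0$. Summing over $i$ proves (2).

**The error bound.** Apply (2) with $a=F(z)-G(z)$ and $e=m-G(z)$. Since $a$ is a function of $h$, we may replace $m$ by $y$ in the expectation of the last term. By (1),
$$\mathcal E(G-m)^r\le C^r\mathcal E(F-m)^r+4^r\xi.$$
Taking $r$-th roots gives the bound.

**Termination.** Clipping cannot increase the Euclidean distance to $y$. Each update therefore lowers $\mathbb E\|y-G\|_2^2$ by at least $2\xi'^2/d-\xi'^2/d$. The initial value is at most $d$.

**List classes.** The left side of (1) is a sum over coordinates. Estimate each term, for each listed function, to within $\xi/(4d)$, and maximize each coordinate separately. If the estimated total is at most $3\xi/4$, then (1) holds. Otherwise return $2^{1-p}j(F-G)$ for the maximizer $F$. Its edge is at least $2^{-p}\xi$.

**Linear classes.** For even $p$, set $\Phi_i=\big((\psi,G_i)/\sqrt2\big)^{\otimes(p-1)}$, so that $\|\Phi_i\|_2\le1$. Then $j(F-G)_i=(F_i-G_i)^{p-1}$ is linear in $\Phi_i$, with coefficient norm at most $B'=(2B^2+2)^{(p-1)/2}$.

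Estimate $\mu_i=\mathbb E[(y_i-G_i)\Phi_i]$ to Euclidean accuracy $\xi_0=\xi/(4dB')$. If every estimate has norm at most $3\xi_0$, then (1) holds. Otherwise choose $i$ with $\|\hat\mu_i\|_2>3\xi_0$. Return the function equal to $\langle\hat\mu_i,\Phi_i\rangle/\|\hat\mu_i\|_2$ in coordinate $i$ and zero elsewhere. Its edge is at least $2\xi_0$.

In both cases Hoeffding's inequality gives a polynomial sample size. ∎

## Appendix B. Proofs of Theorems 4.3–4.5

**Theorem 4.3.** Write $\mathcal E_t=\mathcal E(\hat m_t-m_t)$. Theorem 4.2 and the triangle inequality give
$$\mathcal E_{t+1}\le C\,\mathcal E\big(F_t(\hat m_t,x_t)-m_{t+1}\big)+\epsilon\le C\big(\rho(\mathcal E_t+\Delta)+\Delta\big)+\epsilon.\tag{3}$$
Unroll this recursion from $\mathcal E_1\le\epsilon$. ∎

**Theorem 4.4.** Least squares sets $\hat b_t$ to the sample mean of $y_{t+1}-\Psi_t(\hat m_t,x_t)$. Let $Z=\Psi_t(\hat m_t,x_t)-\Psi_t(m_t,x_t)$. The population mean is $b_t-\mathbb EZ$, and
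$$\hat m_{t+1}-m_{t+1}=(Z-\mathbb EZ)+\big(\hat b_t-(b_t-\mathbb EZ)\big).$$
We have $\mathcal E(Z-\mathbb EZ)\le C_p\mathcal E(Z)$. This follows coordinatewise for $p<\infty$, and from the triangle inequality for $p=\infty$.

Use $M/T$ fresh trajectories per step. With probability $1-\delta$, Hoeffding's inequality bounds the last term at every step, and also $\mathcal E_1$, by $\epsilon_0=d\sqrt{8T\ln(2dT/\delta)/M}$. Hence
$$\mathcal E_{t+1}\le\rho C_p\mathcal E_t+\epsilon_0,\tag{4}$$
so $\mathcal E_t\le T\max\{1,\rho C_p\}^T\epsilon_0$. ∎

**Theorem 4.5.** By stationarity, $\mathcal E(v^i_t-m_t)$ depends only on $i$. It is at most $d$ for $i=0$, and it satisfies (3) as a recursion in $i$. ∎

## Appendix C. Encoding a Secret in a Contractive Map

We first need a code. The next lemma is a standard concatenation argument.

**Lemma C.1.** *Fix $K\ge1$ and $\gamma\in(0,1)$, and let $L=\lceil2K/\gamma\rceil+1$. For every sufficiently small $\delta>0$ there is a constant $s'$ such that the following holds for large $n$. There are $N=\mathrm{poly}(n)$ explicit linear maps $A_1,\dots,A_N:\mathbb F_2^n\to\mathbb F_2^{s'}$ whose sets*
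$$S_\theta=\{(i,A_i\theta):i\le N\}\subset[N]\times\mathbb F_2^{s'}$$
*have pairwise intersections of size at most $\delta N$. For any set $H$ with $|H|\le KN$, fewer than $L$ secrets satisfy $|S_\theta\cap H|\ge\gamma N$, and they can be listed in polynomial time.*

*Proof.* Let $q$ be the least power of two with $q\ge n^2$. Let $P_\theta$ be the polynomial over $\mathbb F_q$ with coefficient vector $\theta$. Choose $s'$ with $2^{-s'}\le\delta/2$, and a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2^{s'}$. Index positions by $(\alpha,\beta)\in\mathbb F_q^2$ and set
$$A_{\alpha,\beta}\theta=\pi(\beta P_\theta(\alpha)).$$
Distinct secrets agree on at most an $n/q+2^{-s'}\le\delta$ fraction of positions.

Suppose $\delta L\le\gamma$ and $L$ sets each meet $H$ in at least $\gamma N$ points. Inclusion–exclusion gives
$$|H|\ge L\gamma N-\tbinom L2\delta N\ge L\gamma N/2>KN,$$
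a contradiction.

To list the secrets, split $H$ into slices $H_\alpha$. Discard slices larger than $4Kq/\gamma$; these are at most a $\gamma/4$ fraction. For each remaining $\alpha$, try all $v\in\mathbb F_q$, and keep $(\alpha,v)$ if $\{(\beta,\pi(\beta v)):\beta\in\mathbb F_q\}$ meets $H_\alpha$ in at least $\gamma q/2$ points. For small $\delta$, the same counting argument bounds the number kept per slice by a constant $L'$.

If $|S_\theta\cap H|\ge\gamma N$, then at least a $\gamma/2$ fraction of slices have agreement at least $\gamma q/2$. So $P_\theta$ passes through at least $\gamma q/4$ kept points.

Sudan's (1997) algorithm, given $R$ points in $\mathbb F_q^2$, lists in polynomial time all polynomials of degree less than $n$ through at least $2\sqrt{nR}$ of them. It applies because $\gamma q/4\ge2\sqrt{nL'q}$ for large $n$. ∎

The next lemma is the core of the lower bound.

**Lemma C.2.** *Fix $p\in[1,\infty]$ and $\kappa>1/C_p$. There are positive constants $s,s',B_0,c_0$ such that, for large $n$, there exist $d=\mathrm{poly}(n)$, vectors*
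$$a_{\theta,u},\quad b_\theta,\quad z_{\theta,u}=a_{\theta,u}+b_\theta\in\mathbb R^d\qquad(\theta\in\mathbb F_2^n,\ u\in\mathbb F_2^s),$$
*and weights $\omega_\theta:\mathbb R^d\to[0,1]$ with these properties.*

1. *Coordinate $i$ of $z_{\theta,u}$ equals $\zeta_i(D_i\theta,u)$, where $D_i:\mathbb F_2^n\to\mathbb F_2^{s'}$ is linear and $\sum_u\zeta_i(l,u)=0$ for every $l$. Also $\|z_{\theta,u}\|_1\ge c_0d$, and each coordinate of $b_\theta$ takes one of two values.*
2. *$\omega_{\theta'}(z_{\theta,u})=\mathbf 1[\theta'=\theta]$.*
3. *For every function $u(\cdot)$, the map $\Psi(m)=\sum_\theta\omega_\theta(m)a_{\theta,u(\theta)}$ is $\kappa$-Lipschitz in $\ell_p$ on $\mathbb R^d$.*
4. *The entries of $\Psi$ and $b_\theta$, and the values of $\zeta_i$, are at most $B_0$ in absolute value. The vectors and the maps $D_i,\zeta_i$ are computable in polynomial time. Given $m$, so is the list of nonzero weights.*

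*Proof.* Write $Q=2^s$. We use the following observation for $p=\infty$ and $p=1$.

**Disjoint supports.** Suppose the sets $\{\omega_\theta>0\}$ are disjoint and each map $\omega_\theta(\cdot)a_{\theta,u(\theta)}$ is $\kappa$-Lipschitz, with $\omega_\theta$ continuous. Then their sum is $\kappa$-Lipschitz. The only case to check is $\omega_\theta(m)>0$ and $\omega_{\theta'}(m')>0$ with $\theta\ne\theta'$. By connectedness, both weights vanish at some $m''$ on the segment from $m$ to $m'$. Hence
$$\|\Psi(m)\|+\|\Psi(m')\|\le\kappa\|m-m''\|+\kappa\|m''-m'\|=\kappa\|m-m'\|.$$

**The case $p=\infty$.** Choose $Q$ so that $G_0=2-2/Q$ is at least $\max\{1,1/\kappa\}$. Give each bit $\theta_i$ a $Q\times Q$ array of coordinates, so that $d=nQ^2$.

- If $\theta_i=0$, let $a_{\theta,u}$ be $+1$ on row $u$ and $-1$ elsewhere. Let $b_\theta=1-2/Q$ on the array.
- If $\theta_i=1$, let $a_{\theta,u}$ be $-1$ on column $u$ and $+1$ elsewhere. Let $b_\theta=-(1-2/Q)$ on the array.

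In the first case $z_{\theta,u}$ is $G_0$ on row $u$ and $-2/Q$ elsewhere. In the second it is $-G_0$ on column $u$ and $2/Q$ elsewhere. Property 1 follows, with $c_0=1/Q$.

Let $f_i(m)$ be the largest row minimum of array $i$. It is 1-Lipschitz in $\ell_\infty$, and $f_i(z_{\theta,u})=(-1)^{\theta_i}G_0$. Define
$$\omega_\theta(m)=\min\Big\{1,\ \big(\min_i(-1)^{\theta_i}f_i(m)\big)_+/G_0\Big\}.$$
At most one weight is positive, and its index is read from the signs of the $f_i(m)$. Each weight is $1/G_0$-Lipschitz and $\|a_{\theta,u}\|_\infty=1$. Properties 2–4 follow.

**Common construction for $p<\infty$.** Approximate a nearly extremal variable in the definition of $C_p$ by a dyadic step function. This gives $s$ and a vector $v$ indexed by $\mathbb F_2^s$, with average entry $\mu$, such that
$$\|v-\mu\mathbf 1\|_p=1,\qquad\kappa_0:=\|v\|_p<\kappa.$$
Choose $\gamma\in(0,1/4)$ with $\kappa_0(1+\gamma)^3/(1-2\gamma)\le\kappa$. Put $R=e^{1/\gamma}$ and $K=(R/\gamma)^p$. These determine $L$ in Lemma C.1. Apply that lemma with $\delta\le\gamma$ small enough for the estimates below.

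Call the elements of $[N]\times\mathbb F_2^{s'}$ *cells*, and give each cell $Q$ coordinates. On each cell of $S_\theta$, let $a_{\theta,u}=v(\cdot+u)$ and $b_\theta=-\mu\mathbf 1$. Both vectors vanish on the other cells. Property 1 holds with $c_0=2^{-s-s'}$.

For a cell $e$, let $w_e(m)=\min\{1,\|m_e\|_p\}$. Then
$$\|w(m)-w(m')\|_p\le\|m-m'\|_p,\qquad w(z_{\theta,u})=\mathbf 1_{S_\theta}.$$
Let $H(m)=\{e:w_e(m)>\gamma\}$. Note that
$$\sum_{e\in S_\theta}w_e(m)>2\gamma N\quad\Longrightarrow\quad|S_\theta\cap H(m)|\ge\gamma N.\tag{5}$$

**The case $p=1$.** Set
$$f_\theta=\frac1N\Big(\sum_{e\in S_\theta}w_e-\sum_{e\notin S_\theta}w_e\Big),\qquad\omega_\theta=\frac{(f_\theta-2\gamma)_+}{1-2\gamma}.$$
For distinct secrets, $f_\theta+f_{\theta'}\le2\delta$, so the supports are disjoint. Since $f_\theta(z_{\theta,u})=1$, property 2 holds. The function $f_\theta$ is $1/N$-Lipschitz and $\|a_{\theta,u}\|_1=\kappa_0N$, which gives property 3.

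If some weight is positive, then $\sum_ew_e\le2N$, so $|H(m)|\le2N/\gamma\le KN$. Now (5) and Lemma C.1 give property 4.

**The case $1<p<\infty$.** Here we allow several weights to be positive at once. Set
$$f_\theta=\frac1N\sum_{e\in S_\theta}w_e,\qquad\omega^0_\theta=\frac{(f_\theta-2\gamma)_+}{1-2\gamma},\qquad\omega_\theta=\chi\,\omega_\theta^0,$$
where the cutoff is
$$\chi(m)=\min\Big\{1,\big(1-\gamma\ln(\|m\|_p/N^{1/p})\big)_+\Big\},\qquad\chi(0)=1.$$
At $z_{\theta,u}$ we have $\chi=1$, $f_\theta=1$, and $f_{\theta'}\le\delta$ for $\theta'\ne\theta$. So property 2 holds.

The cutoff vanishes outside the ball $\mathcal B=\{\|m\|_p\le RN^{1/p}\}$. Inside it, $|H(m)|\le KN$. By (5) and Lemma C.1, fewer than $L$ of the $\omega_\theta^0(m)$ are positive, and they can be listed. This proves property 4.

For property 3, we first bound $\Psi^0=\sum_\theta\omega^0_\theta a_{\theta,u(\theta)}$ on $\mathcal B$. Fix $m,m'\in\mathcal B$. Let $\mathcal L$ be the set of secrets with $\omega^0_\theta>0$ at either point, so $|\mathcal L|\le2L$. Let $O$ be the set of cells lying in at least two of the $S_\theta$ with $\theta\in\mathcal L$. For these secrets, the sets $S_\theta\setminus O$ are disjoint, and $|S_\theta\cap O|\le\delta'N$ with $\delta'=2L\delta$.

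Write $V=w(m)-w(m')$. By Hölder's inequality,
$$|f_\theta(m)-f_\theta(m')|\le N^{-1/p}\big(\|V_{S_\theta\setminus O}\|_p+\delta'^{\,1-1/p}\|V\|_p\big).$$
Hence the vector $\alpha=(\omega^0_\theta(m)-\omega^0_\theta(m'))_{\theta\in\mathcal L}$ satisfies
$$\|\alpha\|_p\le\frac{N^{-1/p}}{1-2\gamma}\big(1+2L\delta'^{\,1-1/p}\big)\|m-m'\|_p.\tag{6}$$
Using disjointness outside $O$ and the triangle inequality on $O$,
$$\Big\|\sum_{\theta\in\mathcal L}\alpha_\theta a_{\theta,u(\theta)}\Big\|_p\le\kappa_0N^{1/p}\big(1+2L\delta'^{\,1/p}\big)\|\alpha\|_p.\tag{7}$$
Since $L$ does not depend on $\delta$, we may choose $\delta$ so that both parenthesized factors in (6) and (7) are at most $1+\gamma$. Then $\Psi^0$ is $\kappa_1$-Lipschitz on $\mathcal B$, where $\kappa_1=\kappa_0(1+\gamma)^2/(1-2\gamma)$. As $\Psi^0(0)=0$, we also have $\|\Psi^0(m)\|_p\le\kappa_1\|m\|_p$ there.

Now take any $m,m'$ with $\|m\|_p\le\|m'\|_p$, and write
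$$\Psi(m)-\Psi(m')=\chi(m')\big(\Psi^0(m)-\Psi^0(m')\big)+\big(\chi(m)-\chi(m')\big)\Psi^0(m).$$
The first term vanishes unless both points lie in $\mathcal B$, so its norm is at most $\kappa_1\|m-m'\|_p$. The second vanishes unless $0\ne m\in\mathcal B$. In that case
$$0\le\chi(m)-\chi(m')\le\gamma\ln\frac{\|m'\|_p}{\|m\|_p}\le\gamma\frac{\|m-m'\|_p}{\|m\|_p},$$
so its norm is at most $\gamma\kappa_1\|m-m'\|_p$. The Lipschitz constant is at most $(1+\gamma)\kappa_1\le\kappa$. ∎

## Appendix D. Proof of Theorem 4.6

**The process.** Apply Lemma C.2 with $\kappa=\rho/g$, and let $\eta=1/(2^{s+s'+1}B_0d)$. In case (a), put $\eta_t=\eta$ for all $t\in\mathbb Z$. In case (b), put $\eta_t=\eta g^{t-T}$ for $1\le t\le T$.

An observation is $x_t=(U_t,i_t,\sigma_t)$. The $U_t$ are independent uniform matrices in $\mathbb F_2^{s\times n}$. Set
$$m_t=\eta_tz_{\theta,U_{t-1}\theta},$$
except that $m_1=\eta_1z_{\theta,0}$ in case (b). Given the past, draw $(i_t,\sigma_t)\in[d]\times\{\pm1\}$ independently of $U_t$, with
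$$\Pr(i_t=i,\ \sigma_t=\sigma)=\frac1{2d}+\frac\sigma2\,m_{t,i}.\tag{8}$$
This is a distribution because $|m_{t,i}|\le1/d$. Let $y_t$ equal $\sigma_t$ in coordinate $i_t$ and zero elsewhere. Then $m_t$ is the predictive state. It determines the conditional law of $x_t$ and, for this process, of the whole future.

**The filter.** For $x=(U,i,\sigma)$, define
$$\Psi_t(m,x)=\eta_{t+1}\sum_{\theta'}\omega_{\theta'}(m/\eta_t)\,a_{\theta',U\theta'},\qquad b_{t,\theta}=\eta_{t+1}b_\theta.$$
The map $\Psi_t$ does not depend on $\theta$, and it is efficiently computable by property 4. By property 3 its Lipschitz constant is at most $g\kappa=\rho$. By property 2,
$$\Psi_t(m_t,x_t)+b_{t,\theta}=\eta_{t+1}(a_{\theta,U_t\theta}+b_\theta)=m_{t+1}.$$

For $p=1$ this filter is also $\rho$-Lipschitz in total variation, as a map on laws $P$ of $(i,\sigma)$. Indeed, $P\mapsto(P(i,+)-P(i,-))_i$ is nonexpansive in $\ell_1$, the filter takes values in $[-1/d,1/d]^d$, and (8) is an $\ell_1$ isometry.

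**Simulation from noisy parity.** Given $\theta$, the triples $(U_{t-1},i_t,\sigma_t)$ are independent. In each triple, $U$ and $i$ are independent and uniform, and $\sigma$ has conditional mean $d\eta_t\zeta_i(D_i\theta,U\theta)$. By property 1, the Fourier expansion of $\zeta_i$ has the form
$$\zeta_i(l,u)=\sum_{\alpha\in\mathbb F_2^{s'}}\ \sum_{0\ne\beta\in\mathbb F_2^s}\hat\zeta_i(\alpha,\beta)(-1)^{\alpha\cdot l+\beta\cdot u},$$
and $\sum|\hat\zeta_i|\le2^{s+s'}B_0$.

Generate a triple as follows. Draw $i$ uniformly. Select $(\alpha,\beta)$ with probability $2d\eta_t|\hat\zeta_i(\alpha,\beta)|$; these probabilities sum to at most 1. If no pair is selected, draw $U$ and $\sigma$ uniformly. Otherwise take a fresh sample $(a,\sigma')$, draw $U$ uniformly subject to
$$U^\top\beta=a+D_i^\top\alpha,$$
and set $\sigma=\operatorname{sgn}(\hat\zeta_i(\alpha,\beta))\,\sigma'$.

Since $\beta\ne0$ and $a$ is uniform, $U$ is uniform and independent of $i$ and of the selection. Also $a\cdot\theta=\alpha\cdot D_i\theta+\beta\cdot U\theta$. On noisy parity samples, therefore,
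$$\mathbb E[\sigma\mid U,i]=\sum_{\alpha,\beta}2d\eta_t\hat\zeta_i(\alpha,\beta)\cdot\tfrac12(-1)^{\alpha\cdot D_i\theta+\beta\cdot U\theta}=d\eta_t\zeta_i(D_i\theta,U\theta),$$
which is the required law. On uniform samples, $\sigma$ is a fair sign independent of everything else.

In case (a), this simulates windows of any polynomial length exactly.

In case (b), the simulator draws the initial pair $(i_1,\sigma_1)$ uniformly. Given $\theta$, the true initial pair is independent of the rest of the trajectory. Its $\chi^2$-divergence from uniform is $d\sum_im_{1,i}^2\le g^{2-2T}$, which also bounds its relative entropy. By Pinsker's inequality, the simulation of $M+1$ trajectories is within total variation $\sqrt{M+1}\,g^{1-T}=o(1)$ of the truth.

**The distinguisher.** Run the learner on simulated data. On one more simulated trajectory, compute
$$Y=\langle\operatorname{sgn}(\hat m_T),y_T\rangle\in[-1,1],$$
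and accept with probability $(1+Y)/2$.

On uniform samples, $\mathbb EY=0$. For real numbers $\hat m$ and $m$ we have $\operatorname{sgn}(\hat m)\,m\ge|m|-2|\hat m-m|$. Moreover $\|m_T\|_1\ge c_1:=c_0\eta d$, a positive constant. So on noisy parity samples,
$$\mathbb EY\ge c_1-2\,\mathbb E\|\hat m_T-m_T\|_1-o(1).$$
The LPN assumption forces $\mathbb EY=o(1)$. The theorem follows with $c=c_1/3$. ∎

## Appendix E. Proof of Theorem 4.1

For (a), bias classes are covered by Theorem 4.4. For list and linear classes, use the auditors of Theorem 4.2 and apply Theorem 4.3 with $\Delta=0$ and accuracy $\epsilon/T$. A union bound covers all auditor calls.

In the stationary setting, use Theorem 4.5 with $J=O(\log(d/\epsilon))$. For bias classes, fit the same $J$ stages by least squares and use (4) in place of (3).

For (b), take $T=n$ in Theorem 4.6, so that every polynomial $M$ is $o(g^{2T})$. The hard family lies in a bias class, in a list class with two functions per coordinate, and in a linear class with $\psi=(\Psi_t,1)/\sqrt2$ and $B=2$.

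Suppose an algorithm as in (a) existed. Run it with $\epsilon=\delta=c/(4d)$ and clip its output to $[-1,1]^d$. Its expected $\ell_1$ error is at most $d\epsilon+2d\delta<c$, contradicting Theorem 4.6. ∎

## Appendix F. Case Study: Least Squares

For $p\ne2$, no fixed $\rho>0$ makes least-squares forward training stable over all classes. The example is in the spirit of the divergence of fitted value iteration (Tsitsiklis & Van Roy, 1996).

Let the labels be i.i.d. with mean $\mu=\frac12(1,d^{-1/2},\dots,d^{-1/2})$, and let $p'$ be the conjugate exponent of $p$. Choose $v,w$ with
$$\|v\|_p=\|w\|_{p'}=1,\qquad\langle v,\mu\rangle=\|\mu\|_{p'},\qquad\langle w,\mu\rangle=\|\mu\|_p.$$
The map $F(m)=\mu-\rho\langle w,m-\mu\rangle v$ is an exact filter and is $\rho$-Lipschitz in $\ell_p$. Let the class consist of its scalar multiples.

With infinite data, a least-squares step sends $\hat m$ to the orthogonal projection of $\mu$ onto the line through $F(\hat m)$. The derivative of this step at $\hat m=\mu$ is
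$$-\rho\Big(I-\frac{\mu\mu^\top}{\|\mu\|_2^2}\Big)vw^\top.$$
It has the eigenvalue
$$\rho\Big(\frac{\|\mu\|_p\|\mu\|_{p'}}{\|\mu\|_2^2}-\langle w,v\rangle\Big)\ge\rho\Big(\tfrac12d^{|1/p-1/2|}-1\Big),$$
which exceeds 1 for large $d$. The true state is then an unstable fixed point of least-squares forward training. Theorem 4.3 applies to the same class and gives a bound uniform in time whenever $\rho<1/C_p$.
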